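\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Anderson acceleration at large depth:\\
a sharp residual bound for contractive and noncontractive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sharp dependence on the depth $m$ is found for the one-step residual bound of Pollock and Rebholz for Anderson acceleration. Let $c$ be their lower bound on the direction sines of the least-squares matrix. Near a nondegenerate fixed point, the higher-order terms are controlled by $\sum_i c^{-i}\nr{w_{k-m+i}}$ times a constant free of $m$, so the weight of the oldest residual does not grow with the depth. Explicit runs of the algorithm attain this bound up to a factor independent of $m$. For contractions with constant $\kappa$, the worst-case radius of monotone convergence is bounded below uniformly in $m$ if $\kappa<c$, has exact order $1/m$ if $\kappa=c$, and has exact order $(c/\kappa)^m$ if $\kappa>c$. For noncontractive operators, the bound gives decay estimates at unlimited depth with no hypothesis on the optimization gain. In particular, restarting on the angle test with a small threshold gives local convergence to every nondegenerate fixed point with compact Jacobian, unless an iterate is repeated exactly.
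\end{abstract}

\section{Introduction}

Anderson acceleration (AA) replaces the update of a fixed-point iteration $x_{k+1}=g(x_k)$ by a combination of up to $m+1$ stored updates, with weights found from a least-squares problem for the residuals $w_j=g(x_j)-x_j$. It goes back to \cite{And} and is now a standard solver in electronic structure calculations and for discretized nonlinear PDEs \cite{FS,WN,PR21}. Large depths can be essential: the Navier--Stokes tests in \cite{PR21} fail for $m\le50$, succeed for $m=100$, and do best when the whole history is kept.

AA is a multisecant method \cite{FS}, and on linear problems at full depth it is closely tied to GMRES \cite{WN}. Local convergence for contractions was proved in \cite{TK} assuming bounded coefficients, and the role of the optimization gain $\theta_k$ was identified in \cite{EPRX}. Pollock and Rebholz \cite{PR21} replaced the bound on the coefficients by an enforceable \emph{angle condition}: each column of the least-squares matrix has direction sine at least $c$ with the span of the newer columns. Their main theorem has the form
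\begin{equation}\label{eq:old}
\nr{w_{k+1}}\le\nr{w_k}\Big(\theta_kq_k+C_m\sqrt{1-\theta_k^2}\,\sum_{i=0}^m\nr{w_{k-m+i}}\Big),
\end{equation}
where $q_k$ bounds the Lipschitz constant of the damped iteration. In terms of $c$, the constant $C_m$ grows at least like $\mu^{2m}$, where $\mu=(c+\sqrt{1-c^2})/c>1/c$. Accordingly, their condition for monotone decrease asks for residuals of order at most $\mu^{-2m}$. For noncontractive operators, convergence follows only if the gains are assumed to be small.

The bound \eqref{eq:old} was extended to inexact evaluations in \cite{Xue}, and it underlies the filtering method of \cite{PR23}. Restarted and adaptive methods were analyzed in \cite{CDLS} for residual-contracting iterations, and in \cite{WBLY} for bounded cycle length and a definite Jacobian. Improved asymptotic factors for affine contractions, with nonlinear extensions that cap the coefficients, appear in \cite{GLZ,LZ}. In \cite{QLD} the threshold for global convergence at depth one is found, and divergent runs are built for each $m\ge2$. To the author's knowledge, the true dependence of \eqref{eq:old} on $m$ has not been determined.

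The main result here, Theorem \ref{thm:main}, improves \eqref{eq:old} under the hypotheses of \cite{PR21}, which are needed at the current step only. For small residuals and a nondegenerate Jacobian, which covers both settings discussed in \cite{PR21}, it reads
\begin{equation}\label{eq:new}
\nr{w_{k+1}}\le\nr{w_k}\Big(\theta_kq_k+\Lambda\sqrt{1-\theta_k^2}\,\sum_{i=0}^m c^{-i}\nr{w_{k-m+i}}\Big),
\end{equation}
with $\Lambda$ explicit and independent of $m$. The large weights now fall on the recent residuals, whose decay can offset them. Three further results are built on this.

First, \eqref{eq:new} is sharp, and it gives the exact order in $m$ of the radius of monotone convergence whenever the contraction constant $\kappa$ is at least $c$. For $\kappa<c$ this radius does not shrink to zero. Second, undamped angle-filtered AA with unlimited depth is locally convergent for all smooth $\kappa$-contractions if and only if $\kappa<c$. Third, the hypothesis on the gains is removed for noncontractive operators at unlimited depth, provided the optimal Krylov factor of the Jacobian is below $c$. This is always so at a nondegenerate fixed point with compact Jacobian. All of these results use the angle condition, and all refer to exact arithmetic.

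Section \ref{sec:prelim} fixes the setting and Section \ref{sec:exp} expands the residual. The one-step bound is proved in Section \ref{sec:gen}. Section \ref{sec:full} applies it to windows that contain the whole history and draws some practical conclusions. Section \ref{sec:ex} constructs the extremal examples, for which a technical lemma is proved in the appendix.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $X$ be a real Hilbert space of finite or infinite dimension, let $g:X\to X$, and put $f(x)=g(x)-x$.

\begin{assumption}\label{a:g}
The map $g$ is $C^1$ and has a fixed point $x^*$. There are $\kappa,L>0$ with $\nr{g'(x)}\le\kappa$ and $\nr{g'(x)-g'(y)}\le L\nr{x-y}$ for all $x,y\in X$.
\end{assumption}

Write
\[
w_k=f(x_k),\qquad e_k=x_k-x_{k-1},\qquad v_k=w_k-w_{k-1}.
\]
In \cite{PR21}, the quantities $\kappa,L,c,w_k$ are called $\kappa_g,\hat\kappa_g,c_s,w_{k+1}$. The vectors $v_j$ are referred to as columns. The algorithm is stated so that columns may be dropped.

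\begin{alg}\label{alg}
Choose $x_0\in X$, a depth $1\le m\le\infty$, and damping factors $0<\beta_k\le1$. For $k=0,1,\dots$, stop if $w_k=0$, and otherwise carry out step $k$:
\begin{enumerate}
\item[(a)] Set $m_k=\min\{k,m\}$ and select a set $J_k\subseteq\{j: k-m_k<j\le k,\ v_j\ne0\}$.
\item[(b)] Find $(\gamma_j)_{j\in J_k}$ minimizing the norm of $\bar w_k=w_k-\sum_{j\in J_k}\gamma_jv_j$.
\item[(c)] Set $\bar x_k=x_k-\sum_{j\in J_k}\gamma_je_j$ and $x_{k+1}=\bar x_k+\beta_k\bar w_k$.
\end{enumerate}
\end{alg}

The method is \emph{unfiltered} if every $J_k$ is as large as allowed, and \emph{undamped} if every $\beta_k=1$. The gain and the first-order factor are
\[
\theta_k=\nr{\bar w_k}/\nr{w_k},\qquad q_k=1-\beta_k+\beta_k\kappa .
\]
Since $\bar w_k$ is orthogonal to the selected columns,
\begin{equation}\label{eq:pyth}
\Big\lVert\sum_{j\in J_k}\gamma_jv_j\Big\rVert=\sqrt{1-\theta_k^2}\,\nr{w_k}.
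\end{equation}
For $v\ne0$ and a subspace $V$, let $\sin(v,V)=\dist(v,V)/\nr v$. Two sines are attached to each $j\in J_k$:
\[
s_j=\sin\big(v_j,\spa\{v_i:i\in J_k,\ i>j\}\big),\qquad
\tau_j=\sin\big(v_j,\spa\{v_i:i\in J_k,\ i\ne j\}\big).
\]
Their dependence on $k$ is suppressed. The next two conditions on step $k$ come from \cite{PR21}. The constants $\sigma>0$ and $0<c<1$ are fixed.

\begin{assumption}\label{a:sigma}
$\nr{v_j}\ge\sigma\nr{e_j}$ for $k-m_k<j\le k$.
\end{assumption}

\begin{assumption}[Angle condition]\label{a:angle}
$s_j\ge c$ for all $j\in J_k$.
\end{assumption}

An \emph{angle filter} is a rule for choosing $J_k$ that guarantees the angle condition, and that keeps all nonzero columns whenever these already satisfy it. The safeguard of \cite{PR21}, applied to the nonzero columns, is such a rule.

\begin{remark}\label{rem:sigma}
Both settings used in \cite{PR21} to justify Assumption \ref{a:sigma} give
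\begin{equation}\label{eq:nondeg}
\nr{f(x)-f(y)}\ge\sigma\nr{x-y},\qquad \nr{f'(x)z}\ge\sigma\nr z\quad(z\in X).
\end{equation}
If $\kappa<1$, this holds for all $x,y$ with $\sigma=1-\kappa$. If $A=f'(x^*)$ is invertible, it holds with $\sigma=1/(2\nr{A^{-1}})$ for $x,y$ in the ball $U=\{x:\nr{x-x^*}\le\sigma/L\}$, because $\nr{f'(x)-A}\le\sigma$ on $U$.
\end{remark}

\section{Expansion of the residual}\label{sec:exp}

The expansion is centered at the newest iterate, so each coefficient $\gamma_j$ is paired with the linearization error of its own column. For $j\in J_k$ put
\[
\xi_j=v_j-f'(x_k)e_j,\qquad D_j=\tfrac12\big(\nr{x_{j-1}-x_k}+\nr{x_j-x_k}\big).
\]
Since $\xi_j=\int_0^1\big(f'(x_{j-1}+te_j)-f'(x_k)\big)e_j\,dt$, Assumption \ref{a:g} and convexity of the norm give
\begin{equation}\label{eq:xi}
\nr{\xi_j}\le LD_j\nr{e_j}.
\end{equation}
The definition of $\bar x_k$ gives
\begin{equation}\label{eq:lin}
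f'(x_k)(x_k-\bar x_k)=\sum_{j\in J_k}\gamma_jv_j-\sum_{j\in J_k}\gamma_j\xi_j .
\end{equation}
By Taylor's theorem at $x_k$, it follows that
\[
f(\bar x_k)=\bar w_k+\sum_{j\in J_k}\gamma_j\xi_j+R,\qquad \nr R\le\tfrac L2\nr{x_k-\bar x_k}^2 .
\]
Integrating $f'$ from $\bar x_k$ to $x_{k+1}$ shows
\[
w_{k+1}=f(\bar x_k)-\bar w_k+\int_0^1\big((1-\beta_k)I+\beta_kg'(\bar x_k+t\beta_k\bar w_k)\big)\bar w_k\,dt .
\]
Together, the last two relations yield
\begin{equation}\label{eq:exp}
\nr{w_{k+1}}\le q_k\theta_k\nr{w_k}+\sum_{j\in J_k}|\gamma_j|\nr{\xi_j}+\frac L2\nr{x_k-\bar x_k}^2 .
\end{equation}

\section{Acceleration for general depth}\label{sec:gen}

In \cite{PR21} the coefficients are controlled through entrywise bounds on the inverse of a triangular factor. Here the classical device of computing a volume in two ways is used instead. It shows that $\tau_j$ depends only on the number of columns older than $v_j$.

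\begin{lemma}\label{lem:sines}
Let the angle condition hold at step $k$, and put $\ell=k-m_k$. Then for $j\in J_k$,
\begin{equation}\label{eq:sines}
\tau_j\ge\prod_{i\in J_k,\ i\le j}s_i\ge c^{\,j-\ell},\qquad
|\gamma_j|\nr{v_j}\le\tau_j^{-1}\sqrt{1-\theta_k^2}\,\nr{w_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. For $i\in J_k$ with $i\le j$, let $u_i$ be the component of $v_i/\nr{v_i}$ orthogonal to all selected columns newer than $v_j$. Orthogonalizing in order of decreasing index shows that the $u_i$ span a parallelepiped of volume $\prod_{i\le j}s_i$. The distance from $u_j$ to the span of the other $u_i$ is $\tau_j$. The same volume is therefore $\tau_j$ times the volume spanned by the other $u_i$, and the latter is at most one since $\nr{u_i}\le1$. The product has at most $j-\ell$ factors, which proves the first claim. The second follows from \eqref{eq:pyth} and $\nr{\sum_i\gamma_iv_i}\ge|\gamma_j|\tau_j\nr{v_j}$.
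\end{proof}

Define
\begin{equation}\label{eq:defs}
\eta_k=\frac L\sigma\sum_{j\in J_k}\frac{D_j}{\tau_j},\qquad
\Lambda=\frac{4L}{\sigma^2c(1-c)},\qquad
\eps_k=\Lambda\sum_{i=0}^{m_k}c^{-i}\nr{w_{k-m_k+i}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:g} hold, and let Assumptions \ref{a:sigma} and \ref{a:angle} hold at step $k$ of Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] It holds that $\eta_k\le\eps_k/2$ and
\begin{equation}\label{eq:main}
\nr{w_{k+1}}\le\nr{w_k}\Big\{\theta_kq_k+\sqrt{1-\theta_k^2}\;\eta_k+(1-\theta_k^2)\frac{L\Gamma_k^2}{2\sigma^2}\nr{w_k}\Big\},
\end{equation}
with $\Gamma_k=\sum_{j\in J_k}\tau_j^{-1}\le c^{-m_k}/(1-c)$.
\item[(b)] If also $\nr{f'(x_k)z}\ge\sigma\nr z$ for all $z$, then \eqref{eq:main} holds with $\Gamma_k=1+\eta_k$.
\item[(c)] If in addition $\eps_k\le1$, then $\nr{x_k-\bar x_k}\le2\nr{w_k}/\sigma$ and
\begin{equation}\label{eq:simple}
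\nr{w_{k+1}}\le\Big(\theta_kq_k+\sqrt{1-\theta_k^2}\;\eps_k\Big)\nr{w_k}\le\sqrt{q_k^2+\eps_k^2}\;\nr{w_k}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The first-order term is that of \cite{PR21}, and the higher-order terms still vanish when $\theta_k=1$. The change is in the weights. For $c=1/\sqrt2$, every residual in \eqref{eq:old} has a weight of order at least $4^m$. In \eqref{eq:simple} the weights run from order $1$ on the oldest residual to order $2^{m/2}$ on the newest. Under the hypotheses of part (a) alone, the newest weight is of order $2^m$ and the others are the same. If the cosine bound $c_t$ of \cite{PR21} is known to be below $\sqrt{1-c^2}$, their estimate of the triangular factor gives another bound on $\tau_j^{-1}$, which may also be inserted in \eqref{eq:main}.
\end{remark}

\begin{proof}
Let $b=\sqrt{1-\theta_k^2}\,\nr{w_k}$ and $\ell=k-m_k$. By Lemma \ref{lem:sines} and Assumption \ref{a:sigma}, $|\gamma_j|\nr{e_j}\le b/(\sigma\tau_j)$. With \eqref{eq:xi} this gives
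\[
\sum_{j\in J_k}|\gamma_j|\nr{\xi_j}\le b\,\eta_k,\qquad
\nr{x_k-\bar x_k}\le\frac b\sigma\sum_{j\in J_k}\tau_j^{-1}.
\]
Substitution in \eqref{eq:exp} proves \eqref{eq:main}. The bound on $\Gamma_k$ follows by summing \eqref{eq:sines}. Next,
\[
D_j\le\sum_{i=j}^k\nr{e_i}\le\frac1\sigma\sum_{i=j}^k\nr{v_i}\le\frac2\sigma\sum_{i=j-1}^k\nr{w_i}.
\]
Exchanging the order of summation yields
\begin{equation}\label{eq:eta}
\eta_k\le\frac{2L}{\sigma^2}\sum_{i=0}^{m_k}\nr{w_{\ell+i}}\sum_{j\in J_k,\ j\le\ell+i+1}\tau_j^{-1}.
\end{equation}
By \eqref{eq:sines} the inner sum is at most $c^{-i-1}/(1-c)$. Hence $\eta_k\le\eps_k/2$, which completes (a).

Under the hypothesis of (b), identity \eqref{eq:lin} gives $\sigma\nr{x_k-\bar x_k}\le b(1+\eta_k)$. Using this in \eqref{eq:exp} proves (b). If $\eps_k\le1$, then $1+\eta_k\le2$, which gives the bound on $\nr{x_k-\bar x_k}$. Moreover $L\Gamma_k^2\nr{w_k}/(2\sigma^2)\le2L\nr{w_k}/\sigma^2\le\eps_k/2$. This proves the first inequality in \eqref{eq:simple}, and the second is the Cauchy--Schwarz inequality.
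\end{proof}

If the residuals decay faster than $c^k$, the sum defining $\eps_k$ is dominated by its first term.

\begin{corollary}\label{cor:sub}
Let Assumption \ref{a:g} hold with $\kappa<1$, put $\sigma=1-\kappa$, and suppose $q_k\le q<\rho<c$ for all $k$. If
\[
\Lambda\nr{w_0}\le(1-\rho/c)\sqrt{\rho^2-q^2},
\]
then $\nr{w_{k+1}}\le\rho\nr{w_k}$ for as long as the angle condition holds. This is true for every depth $m\le\infty$ and every choice of the sets $J_k$. With an angle filter it is true for all $k$.
\end{corollary}

\begin{proof}
If the claim holds before step $k$, then $\eps_k\le\Lambda\nr{w_{k-m_k}}/(1-\rho/c)\le\sqrt{\rho^2-q^2}$. By Remark \ref{rem:sigma}, the bound \eqref{eq:simple} applies and gives the claim at step $k$.
\end{proof}

\section{Acceleration with the full history}\label{sec:full}

Say that the history is \emph{full through step $k$} if $J_j=\{1,\dots,j\}$ for all $j\le k$. In that case write $V_j=\spa\{v_1,\dots,v_j\}$. Then $\bar w_j$ is the component of $w_0$ orthogonal to $V_j$, since $w_j-w_0\in V_j$. Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $P(0)=1$, and let $\nr{\cdot}_1$ denote the trace norm.

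The next lemma identifies the nonlinear run with a run on an affine problem. A similar identification is used in \cite{FLS} for the alternating Anderson--Picard method, and the Krylov argument is that of \cite{WN}. The new point is that $\eps_k$ controls the perturbation in trace norm, with no further dependence on $k$.

\begin{lemma}\label{lem:model}
Suppose the hypotheses of Theorem \ref{thm:main}(c), and let the history be full through step $k$. Then there is a linear operator $B$ with $\nr B\le2(1+\kappa)$ and $\nr{B-f'(x_k)}_1\le(1+\kappa)\eps_k$, such that $Be_j=v_j$ for $1\le j\le k$ and
\begin{equation}\label{eq:model}
w_j+Be_{j+1}=(I+\beta_jB)\bar w_j,\qquad V_j=\spa\{Bw_0,\dots,B^jw_0\}\qquad(0\le j\le k).
\end{equation}
Consequently $\nr{\bar w_k}=\min_{P\in\mathcal P_k}\nr{P(B)w_0}$.
\end{lemma}

\begin{proof}
Let $v_1^*,\dots,v_k^*\in V_k$ be the basis dual to $v_1,\dots,v_k$, so that $\nr{v_j^*}=1/(\tau_j\nr{v_j})$. Define $Ny=\sum_j(v_j^*,y)\xi_j$. By \eqref{eq:xi} and Assumption \ref{a:sigma}, $\nr N_1\le\eta_k\le\eps_k/2\le1/2$. Since $(I-N)v_j=f'(x_k)e_j$, the operator $B=(I-N)^{-1}f'(x_k)$ satisfies $Be_j=v_j$. Also $\nr B\le2(1+\kappa)$ and $B-f'(x_k)=NB$, which gives the trace norm bound.

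Applying $B$ to $e_{j+1}=\beta_j\bar w_j-\sum_{i\le j}\gamma_ie_i$, with the coefficients of step $j$, proves the first identity in \eqref{eq:model}. For $j<k$ its left side is $w_{j+1}$. As $\bar w_j$ is an affine combination of $w_0,\dots,w_j$, induction shows that $w_j=P_j(B)w_0$ with $P_j\in\mathcal P_j$ for $j\le k$. Thus $V_j\subseteq\spa\{Bw_0,\dots,B^jw_0\}$, with equality because $\dim V_j=j$. Finally, $\nr{\bar w_k}=\dist(w_0,V_k)$.
\end{proof}

\subsection{Contractive operators}

Put
\[
S_m=\sum_{i=0}^m(\kappa/c)^i .
\]

\begin{theorem}\label{thm:radius}
Let Assumption \ref{a:g} hold with $\kappa<1$, and put $\rho=(1+\kappa)/2$. There is $a>0$, depending only on $\kappa$ and $c$, with the following property. If $m<\infty$ and $L\nr{w_0}\le a/S_m$, then the undamped, unfiltered method of depth $m$ satisfies $\nr{w_{k+1}}\le\rho\nr{w_k}$ for as long as the angle condition holds.
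\end{theorem}

To reach the radius $a/S_m$, the first $m$ residuals must be shown to decay like $\kappa^k$, with only a bounded total loss. This is where the trace norm is used.

\begin{proof}
Here $C$ denotes constants depending only on $\kappa$ and $c$, and $\sigma=1-\kappa$. Suppose inductively that $\nr{w_{j+1}}\le\rho\nr{w_j}$ for $j<k$, and that $\nr{w_j}\le4\kappa^j\nr{w_0}$ for $j\le m_k$. Since the residual norms decrease,
\[
\eps_k\le\Lambda\sum_{i=0}^{m_k}c^{-i}\nr{w_i}\le4\Lambda S_m\nr{w_0}\le Ca .
\]
For small $a$, the bound \eqref{eq:simple} gives $\nr{w_{k+1}}\le\rho\nr{w_k}$ and $\nr{w_{k+1}}\le\kappa\nr{\bar w_k}+\frac\kappa2\nr{w_k}$. The induction is therefore complete once it is shown that
\begin{equation}\label{eq:goal}
\nr{\bar w_k}\le2\kappa^k\nr{w_0}\qquad\text{if }k<m .
\end{equation}

Assume $k<m$ and $\bar w_k\ne0$. No column vanishes, because the residual norms decrease strictly, so the history is full through step $k$. Lemma \ref{lem:model} gives $w_j=(g'(x_k)+K)\bar w_{j-1}$ for $1\le j\le k$, with $\nr K_1\le Ca$. Let $u_j=\bar w_j/\nr{\bar w_j}$. From $\nr{\bar w_j}=(u_j,w_j)$ it follows, for small $a$, that
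\begin{equation}\label{eq:ratio}
\nr{\bar w_j}/\nr{\bar w_{j-1}}\le\kappa+|(u_j,Ku_{j-1})|\le\rho .
\end{equation}
For $i\le j$ the difference $\bar w_i-\bar w_j$ lies in $V_j$, so $(u_i,u_j)=\nr{\bar w_j}/\nr{\bar w_i}\le\rho^{j-i}$. The Gram matrix of the $u_j$ thus has positive entries and row sums at most $2/(1-\rho)$. Hence $\sum_j(u_j,y)^2\le2\nr y^2/(1-\rho)$ for every $y$. Applying the Cauchy--Schwarz inequality to each term of the singular value expansion of $K$ gives
\[
\sum_{j=1}^k|(u_j,Ku_{j-1})|\le\frac{2}{1-\rho}\nr K_1\le Ca .
\]
Multiplying the inequalities \eqref{eq:ratio} now shows $\nr{\bar w_k}\le\kappa^ke^{Ca/\kappa}\nr{w_0}$, which implies \eqref{eq:goal} for small $a$.
\end{proof}

\subsection{Noncontractive operators}

Now let $\kappa$ be arbitrary and let $A=f'(x^*)$ be invertible. The role of the contraction constant is taken by the optimal reduction factor of \cite{Nev},
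\[
\omega(A)=\inf\big\{\nr{P(A)}^{1/d}:\ d\ge1,\ P\in\mathcal P_d\big\}.
\]
If $M=g'(x^*)$ is compact, in particular if $\dim X<\infty$, then $\omega(A)=0$. Indeed, given $t>0$, choose a real polynomial $Q$ with $Q(1)=1$ that annihilates $M$ on the finite-dimensional spectral subspace of the eigenvalues of modulus greater than $t$. Then $\limsup_n\nr{Q(M)M^n}^{1/n}\le t$, and $Q(1+z)(1+z)^n$ is an admissible polynomial.

\begin{theorem}\label{thm:nonc}
Let Assumption \ref{a:g} hold, let $A$ be invertible, and let $\omega(A)<\rho<c$. There are $C,\delta>0$, independent of $k$, with the following property. If $\nr{x_0-x^*}\le\delta$, the history is full through step $k$, and the angle condition holds at steps $0,\dots,k$, then
\[
x_j\in U\quad\text{and}\quad\sigma\nr{x_j-x^*}\le\nr{w_j}\le C\rho^j\nr{w_0}\qquad(0\le j\le k+1),
\]
with $\sigma=1/(2\nr{A^{-1}})$ and $U$ as in Remark \ref{rem:sigma}.
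\end{theorem}

\begin{proof}
Choose $P\in\mathcal P_d$ with $\nr{P(A)}<\rho^d$, and let $C=2(1+\kappa)\rho^{-d}$. The claim holds for $j=0$ if $\delta\le\sigma/L$. Suppose it holds for $j\le k$. Since $\nr{w_0}\le(1+\kappa)\delta$,
\[
\eps_k\le\frac{\Lambda C\nr{w_0}}{1-\rho/c}=O(\delta),\qquad \nr{x_k-x^*}=O(\delta),
\]
uniformly in $k$. For small $\delta$, Theorem \ref{thm:main}(c) and Lemma \ref{lem:model} apply by \eqref{eq:nondeg}, and give
\begin{equation}\label{eq:Odelta}
\nr{B-A}=O(\delta),\qquad \nr{w_{k+1}}\le(1+\kappa)\nr{\bar w_k}+\eps_k\nr{w_k}.
\end{equation}
Take $\delta$ so small that $\nr{P(B)}\le\rho^d$ and $\eps_k\le\rho/2$. The polynomial $P^{\lfloor k/d\rfloor}$ shows that $\nr{\bar w_k}\le\rho^{k+1-d}\nr{w_0}$. Then \eqref{eq:Odelta} gives $\nr{w_{k+1}}\le C\rho^{k+1}\nr{w_0}$. Finally, $\nr{x_{k+1}-x_k}\le(1+2/\sigma)\nr{w_k}=O(\delta)$. Thus $x_{k+1}\in U$ for small $\delta$, and \eqref{eq:nondeg} bounds its error.
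\end{proof}

With a full history the angle condition may eventually fail, and in finite dimensions it must unless the iteration stops. Restarting at near linear dependence is an established remedy \cite{GS,CDLS}. Consider the following \emph{restarted method}: use a constant damping factor $\beta$, keep all columns, and at the first step at which they violate the angle condition, start again from the current iterate.

\begin{corollary}\label{cor:restart}
Let Assumption \ref{a:g} hold, with $A$ invertible and $g'(x^*)$ compact. Fix $\beta\in(0,1]$ and $t\in(0,1)$. For every sufficiently small $c>0$ there is $\delta>0$ with the following property. If $\nr{x_0-x^*}\le\delta$ and no two consecutive iterates coincide, then the restarted method reaches or converges to $x^*$. Each completed cycle multiplies the norm of the error by at most $t$.
\end{corollary}

\begin{remark}
No contractivity, definiteness, or bound on the gains or coefficients is assumed. Repeated iterates must be excluded even for linear problems \cite{WN}. For example, if $f$ is rotation of the plane by a right angle, then $x_2=x_1$.
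\end{remark}

\begin{proof}
Theorem \ref{thm:nonc} applies to each cycle with $\rho=c/2$. It shows that an infinite cycle converges, and that the errors within a cycle are bounded by a fixed multiple of the first. It remains to prove the reduction by $t$. The threshold $c$ is chosen before $\delta$, and constants in $O(\delta)$ may depend on $c$.

Suppose the angle condition first fails at step $k+1$, so that $k\ge1$, and let $B$ be the operator of Lemma \ref{lem:model} at step $k$. By \eqref{eq:nondeg} and \eqref{eq:Odelta}, it suffices to prove
\[
\nr{\bar w_k}\le t'\nr{w_0},\qquad t'=t\sigma/\big(2(1+\kappa)^2\big).
\]
Fix $P\in\mathcal P_d$ with $\nr{P(A)}<t'$, independently of $c$. If $k\ge d$, the claim follows from Lemma \ref{lem:model} for small $\delta$.

Let $k<d$. The columns $v_1,\dots,v_{k+1}$ are nonzero by \eqref{eq:nondeg}. After normalization they span a volume $\prod_js_j<c$. Computing this volume in order of increasing index gives $1\le j\le k$ with $\sin(v_{j+1},V_j)<c^{1/d}$. Now $\nr{v_{j+1}-Be_{j+1}}=O(\delta)\nr{e_{j+1}}$ and $\nr{v_{j+1}}\ge\sigma\nr{e_{j+1}}>0$. For small $\delta$ it follows that $Be_{j+1}\ne0$ and $\sin(Be_{j+1},V_j)\le2c^{1/d}$.

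By \eqref{eq:model}, $Be_{j+1}=(I+\beta B)u$ with $u=\bar w_j-\bar w_{j-1}$. The nonzero vector $u$ spans the orthogonal complement of $V_{j-1}$ in $V_j$, and
\[
\dist(Bu,V_j)=\beta^{-1}\dist(Be_{j+1},V_j)\le\zeta\nr u,\qquad \zeta=2c^{1/d}(3+2\kappa)/\beta .
\]
Let $\Pi$ be the orthogonal projector onto $V_j$. Since $BV_{j-1}\subseteq V_j$, it follows that $\nr{(I-\Pi)By}\le\zeta\nr y$ for all $y\in V_j$. For small $\delta$, also $\nr{By}\ge\sigma\nr y$ on $X$. If $\zeta<\sigma$, then $\Pi B$ is a bijection of $V_j$, so some $y\in V_j$ satisfies $\Pi By=Bw_0$. For this $y$,
\[
\sigma\nr{y-w_0}\le\nr{B(y-w_0)}=\nr{(I-\Pi)By}\le\zeta\big(\nr{w_0}+\nr{y-w_0}\big).
\]
Therefore $\nr{\bar w_k}\le\nr{w_0-y}\le\zeta\nr{w_0}/(\sigma-\zeta)$. This is at most $t'\nr{w_0}$ once $c$ is small.
\end{proof}

\subsection{Practical guidance}

The weights $c^{-i}$ arise because the angle test compares a column only with newer ones. They can be avoided by dropping columns until $\tau_j\ge c$ for all $j\in J_k$. This needs no further evaluations of $g$. If the selected columns have the thin factorization $QR$, then $1/\tau_j$ is $\nr{v_j}$ times the norm of the corresponding row of $R^{-1}$. With this test, no relation between $\kappa$ and $c$ is required.

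\begin{corollary}\label{cor:two}
Let Assumption \ref{a:g} hold with $\kappa<1$, put $\sigma=1-\kappa$, and let $q_k\le q<\rho<1$. Suppose $\tau_j\ge c$ for all $j\in J_k$ at every step. If
\[
4L\nr{w_0}\le c\,\sigma^2(1-\rho)^2\sqrt{\rho^2-q^2},
\]
then $\nr{w_{k+1}}\le\rho\nr{w_k}$ for all $k$, at every depth $m\le\infty$.
\end{corollary}

\begin{proof}
The angle condition holds because $s_j\ge\tau_j$. The inner sum in \eqref{eq:eta} is now at most $(i+1)/c$. If the claim holds before step $k$, then
\[
\eta_k\le\frac{2L\nr{w_0}}{c\,\sigma^2(1-\rho)^2}\le\tfrac12\sqrt{\rho^2-q^2}.
\]
The same bound holds for $L(1+\eta_k)^2\nr{w_k}/(2\sigma^2)$. By Theorem \ref{thm:main}(b), the residual ratio is at most $\theta_kq+\sqrt{1-\theta_k^2}\sqrt{\rho^2-q^2}\le\rho$.
\end{proof}

\section{Extremal examples}\label{sec:ex}

An ill-conditioned matrix satisfying the angle condition would not by itself show sharpness, since the columns must be generated by the algorithm from one starting point. The next theorem provides such runs. Throughout this section and the appendix, $C$ denotes constants depending only on $\kappa$ and $c$.

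\begin{theorem}\label{thm:sharp}
Let $0<c\le\kappa<1$. There is $C$ such that, for every $\nu>0$ and every integer $m\ge C(1+\nu)^2$, the following holds. There are $x_0\in\mathbb R^m$ and a map $g$ on $\mathbb R^m$, satisfying Assumption \ref{a:g} with this $\kappa$ and some $L$, for which the undamped, unfiltered method of any depth at least $m$ satisfies the angle condition at steps $0,\dots,m$, and
\[
L\nr{w_i}\le\frac{C\nu\kappa^i}{S_m}\quad(0\le i\le m),\qquad \theta_m=0,\qquad w_{m+1}=\nu w_m\ne0 .
\]
If $\nu=1$, then $x_{m+1}=x_m$.
\end{theorem}

\begin{remark}
In these runs $\eps_m\le C\nu$. For small $\nu$, the bound \eqref{eq:simple} gives $\nr{w_{m+1}}\le C\nu\nr{w_m}$, while the true value is $\nu\nr{w_m}$. The bound is thus attained up to a factor independent of $m$. In particular, the weights $c^{-i}$ cannot be replaced by a fixed multiple of $t^i$ with $0<t<1/c$, since $S_m^{-1}\sum_{i\le m}(t\kappa)^i\to0$.
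\end{remark}

The linear part of the example is a weighted shift with one full column, in the spirit of the matrices with prescribed GMRES residuals in \cite{GPS}. It moves the residual along the edges of a box. The nonlinear part vanishes at the vertices of that box, and so has no effect before $x_m$.

Let $n=m-1\ge1$, let $u_1,\dots,u_n,z$ be an orthonormal basis of $\mathbb R^m$, and let $\Pi$ be the orthogonal projector onto $z^\perp$. Put $\lambda=\kappa(1-1/m)$ and $t=\lambda(1-c)/2$. Define
\[
b_j=\lambda^j(2-c^{n-j}),\qquad p_j=t\lambda^nc^{n-j}\quad(1\le j\le n),\qquad h=\frac{t\lambda^nc^n}{\sqrt{1-c^2}} .
\]
Then $0<p_j<b_j$. Set $b=\sum_jb_ju_j$ and $p=\sum_jp_ju_j$, and define $M$ by
\[
Mu_j=\frac{b_{j+1}-p_{j+1}}{b_j}\,u_{j+1}\quad(j<n),\qquad
Mu_n=\frac{p+(\nu-1)hz}{b_n},\qquad Mz=0 .
\]
Let $T=M-I$ and $o=(p+b)/2$. On $z^\perp$ define
\[
H(y)=\begin{cases}\nr y^2,&\nr y\le\nr o,\\ 2\nr o\nr y-\nr o^2,&\nr y>\nr o,\end{cases}
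\qquad \Phi(y)=H(y-o)-\tfrac14\nr{b-p}^2 .
\]
Then $\Phi(0)=(p,b)>0$. If $y$ is a \emph{vertex}, meaning that $(y,u_j)\in\{p_j,b_j\}$ for all $j$, then $\nr{y-o}=\nr{b-p}/2\le\nr o$ and $\Phi(y)=0$. The map is
\begin{equation}\label{eq:g}
g(x)=Mx+\alpha\,\Phi(\Pi Tx)\,z,\qquad \alpha=\nu h/(p,b).
\end{equation}

\begin{lemma}\label{lem:tech}
If $m\ge C(1+\nu)^2$, then $\nr M\le\kappa$, and the map \eqref{eq:g} satisfies Assumption \ref{a:g} with the constants $\kappa$ and $L=8\alpha\le C\nu/S_m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:tech}, $T$ is invertible. Start from $x_0=T^{-1}(b+(\nu-1)hz)$. The first claim is that
\begin{equation}\label{eq:run}
w_k=Tx_k=\sum_{j\le k}p_ju_j+\sum_{j>k}b_ju_j+(\nu-1)hz\qquad(0\le k\le n).
\end{equation}
This holds for $k=0$ because $b$ is a vertex. If it holds up to $k$, then $v_j=(p_j-b_j)u_j$ for $j\le k$. These columns are nonzero and orthogonal, so the angle condition holds, and
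\[
\bar w_k=T\bar x_k=\sum_{j>k}b_ju_j+(\nu-1)hz,\qquad Tx_{k+1}=T(\bar x_k+\bar w_k)=M\bar w_k .
\]
For $k<n$, $M\bar w_k=\sum_{j>k+1}(b_j-p_j)u_j+p+(\nu-1)hz$. This is the right side of \eqref{eq:run} at $k+1$. Its image under $\Pi$ is a vertex, so $w_{k+1}=Tx_{k+1}$, and \eqref{eq:run} follows.

For $k=n$ the same formulas give $T\bar x_n=\bar w_n=(\nu-1)hz$ and $Tx_m=0$. Hence
\[
x_m=0,\qquad w_m=\alpha\Phi(0)z=\nu hz,\qquad v_m=hz-p .
\]
At step $m$, the columns newer than $v_j$, $j\le n$, span the same space as the orthogonal vectors $u_{j+1},\dots,u_n$ and $hz-\sum_{i\le j}p_iu_i$. The choice of $h$ gives $h^2+\sum_{i\le j}p_i^2=p_j^2/(1-c^2)$. Therefore
\[
s_j^2=1-\frac{p_j^2}{h^2+\sum_{i\le j}p_i^2}=c^2 ,
\]
and the angle condition holds at step $m$.

The $m$ columns form a basis of $\mathbb R^m$. Thus $\theta_m=0$, and exactly one affine combination of $w_0,\dots,w_m$ vanishes. It is $(1-\nu)w_m+\nu\bar w_n$. Consequently $x_{m+1}=(1-\nu)x_m+\nu\bar x_n=\nu\bar x_n$, which equals $x_m=0$ if $\nu=1$. Since $Tx_{m+1}=\nu(\nu-1)hz$,
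\[
w_{m+1}=\nu(\nu-1)hz+\alpha\Phi(0)z=\nu^2hz=\nu w_m .
\]
Finally, $b_j\le2\kappa^j$, $\nr p\le C\kappa^m$, and $(1+\nu)h\le C\sqrt m\,c^m\kappa^m\le C\kappa^m$. So $\nr{w_i}\le C\kappa^i$ for $i\le m$, and the bound on $L$ in Lemma \ref{lem:tech} completes the proof.
\end{proof}

For $\kappa,c\in(0,1)$, define the \emph{radius of monotone convergence} $r_m$ as the supremum of all $r$ with the following property. For every $X$, every $g$ satisfying Assumption \ref{a:g} with this $\kappa$, and every $x_0$ with $L\nr{w_0}\le r$, the undamped, unfiltered method of depth $m$ satisfies $\nr{w_{k+1}}<\nr{w_k}$ for as long as the angle condition holds.

\begin{corollary}\label{cor:phase}
Let $\kappa,c\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\kappa<c$, then $\inf_mr_m>0$. As $m\to\infty$, $r_m\asymp1/m$ if $\kappa=c$, and $r_m\asymp(c/\kappa)^m$ if $\kappa>c$.
\item[(b)] Fix an angle filter. The undamped method with $m=\infty$ is locally convergent, for every $X$ and every $g$ satisfying Assumption \ref{a:g} with this $\kappa$, if and only if $\kappa<c$.
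\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:radius} gives $r_m\ge a/S_m$. For $\kappa\ge c$ and large $m$, Theorem \ref{thm:sharp} with $\nu=2$ gives $r_m\le C/S_m$. Evaluating $S_m$ proves (a).

For $\kappa<c$, local convergence follows from Corollary \ref{cor:sub}. For $\kappa\ge c$, take the examples with $\nu=1$, indexed by their dimension $d$, and run them with unlimited depth. The filter drops nothing through step $d$, and $x_{d+1}=x_d$. The new column is zero, so step $d$ is repeated forever at a point with nonzero residual.

The algorithm commutes with translations and dilations. Each example may therefore be normalized to have fixed point $0$ and $L=1$. Its starting point then has norm at most $C/S_d$, which tends to zero. Let $G$ be the direct sum of these maps on the Hilbert sum of the spaces $\mathbb R^d$. Blockwise Taylor expansion shows that $G$ has a block diagonal derivative and satisfies Assumption \ref{a:g} with the constants $\kappa$ and $1$. A run started in one summand stays there. Hence the method fails to converge to the fixed point of $G$ from points arbitrarily close to it.
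\end{proof}

\section{Conclusion}

Under the angle condition, the higher-order terms of an Anderson step are governed by a geometrically weighted sum of the stored residuals, and the base $1/c$ of the weights is optimal. For undamped contractions, the worst-case radius of monotone convergence shrinks to zero with the depth exactly when $\kappa\ge c$. Testing each column against all the others removes this loss. For noncontractive operators, the same bound allows the gains to be estimated at unlimited depth, so they need not be assumed small. The examples concern the worst case, and for finite $m$ they show loss of monotonicity, not divergence. Whether the noncontractive results extend from restarts to filtered sliding windows is left open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:tech}]
Let $M_0=\Pi M$. The first step is to show $\nr{M_0}\le\lambda$. Write $y_j=(y,u_j)$ and $a_j=(b_j-p_j)/b_{j-1}$ for $2\le j\le n$. Since $b_n=\lambda^n$,
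\[
\nr{M_0^\top y}^2=\sum_{j=2}^na_j^2y_j^2+t^2\Big(\sum_{j=1}^nc^{n-j}y_j\Big)^2 .
\]
The weights satisfy
\[
0<a_j\le\frac{b_j}{b_{j-1}}=\lambda\Big(1-\frac{(1-c)c^{n-j}}{2-c^{n-j+1}}\Big)\le\lambda\Big(1-\frac{1-c}2\,c^{n-j}\Big),
\]
so $a_j^2\le\lambda^2\big(1-\frac{1-c}2c^{n-j}\big)$. By the Cauchy--Schwarz inequality,
\[
t^2\Big(\sum_{j=1}^nc^{n-j}y_j\Big)^2\le\frac{t^2}{1-c}\sum_{j=1}^nc^{n-j}y_j^2=\lambda^2\,\frac{1-c}4\sum_{j=1}^nc^{n-j}y_j^2 .
\]
Adding the two bounds gives $\nr{M_0^\top y}\le\lambda\nr y$.

Next, $\lambda^j\ge\kappa^j/4$ for $j\le m$, and $b_j\ge\lambda^j$. Therefore
\[
(p,b)\ge t\lambda^nc^n\sum_{j=1}^n(\lambda/c)^j\ge hS_m/C .
\]
Since $\kappa\ge c$ implies $S_m\ge m$, it follows that $\alpha\le C\nu/S_m\le C\nu/m$.

The gradient of $H$ is twice the metric projection onto the ball of radius $\nr o\le\nr b\le C$. It is thus bounded by $2\nr o$ and has Lipschitz constant $2$. Also $\nr{\Pi T}=\nr{M_0-\Pi}\le2$. Hence $g'$ has Lipschitz constant at most $8\alpha$. Furthermore $g'(x)=M_0+z\,y(x)^\top$, where
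\[
\nr{y(x)}\le|\nu-1|h/b_n+4\alpha\nr o\le C(1+\nu)/m ,
\]
because $h/b_n\le Cc^m\le C/m$. The vector $z$ is orthogonal to the range of $M_0$, so
\[
\nr{g'(x)}^2\le\lambda^2+C(1+\nu)^2/m^2 .
\]
As $\kappa^2-\lambda^2\ge\kappa^2/m$, this is at most $\kappa^2$ once $m\ge C(1+\nu)^2$ with $C$ large enough. The same estimate without the nonlinear term gives $\nr M\le\kappa$. Being a contraction, $g$ has a fixed point.
\end{proof}

\end{document}
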